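\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{primeinner}{Theorem}
\newenvironment{primetheorem}[1]{\renewcommand\theprimeinner{#1}\primeinner}{\endprimeinner}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\UP}{\mathcal{UP}}
\newcommand{\UZ}{\mathcal{UZ}}
\newcommand{\OP}{\mathcal{OP}}
\newcommand{\intR}{\int_{-\infty}^{\infty}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Exact Limits of Bode-Like Integrals in Continuous-Time Control Systems subject to Gaussian Noise and Communication Constraints}
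\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted complementary sensitivity Bode-like integral is minimized over all causal feedback mappings, nonlinear and time-varying ones included, that act through a communication channel. The plant is linear and single-input single-output, with nonminimum phase zeros $z_i$, unstable poles $p_i$ and no zero at the origin. The measurement noise is stationary Gaussian with a positive rational spectrum. Among stable loops with unit gain at zero frequency and information rate at most $\cC>\sum p_i$, the infimum of the integral, taken with the usual velocity-constant term, is
\[
\sum_i \frac1{z_i}+\frac{1}{4(\cC-\sum_i p_i)}
\]
plus an explicit term that depends on the interlacing of real poles and zeros. It is approached over the white Gaussian channel with feedback. For a stable plant and an arbitrary channel with output feedback, the infimum is $\sum 1/z_i$ plus one half of an estimation error that we call the age of the channel. For packet networks with signal-independent timing and uniformly integrable age, this error is the average age of information. Finally, if a simple unstable pole $p$ is the only pole in the closed right half-plane, the infimum of the sensitivity Bode-like integral over stable loops diverges like $\frac p4\log\frac1{\cC-p}$ as $\cC\downarrow p$.
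\end{abstract}

\section{Introduction}\label{sec1}

Two integrals summarize what linear feedback cannot do. Bode's integral charges the sensitivity function with the sum of the unstable poles \cite{Bode,FL}. Middleton's integral, which carries the weight $1/\omega^2$, charges the complementary sensitivity function with the sum of the reciprocals of the nonminimum phase zeros \cite{Middleton,SBG}. Once a loop is closed over a communication channel, it contains coders, samplers and noise, and has no transfer function. One would then like to know whether these charges persist, and how much the channel adds to them.

Information theory has supplied partial answers. In discrete time, Martins and Dahleh \cite{MD} bounded the total disturbance attenuation by the capacity that remains after stabilization, and Okano, Hara and Ishii \cite{OHI} treated complementary sensitivity. Fang, Ishii and Chen \cite{FIC} added a channel term, the blurredness, to lower bounds on the unweighted disturbance-to-error integral. In continuous time, the sensitivity integral was treated in \cite{LH}, and the total information rate was placed between the sum of the unstable poles and the feedback capacity in \cite{WLH26}. For the weighted integral, Wan, Li and Hovakimyan \cite{WLH} obtained the lower bound $\sum 1/z_i$ by inverting the frequency axis. They assume that the inverted signals are stationary and the inverted noise is Gaussian, and they leave the study of this assumption open. Their bound contains no parameter of the channel. We are not aware of any earlier result that determines the cost of limited capacity in this integral.

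This paper determines that cost, for a single-input single-output linear plant and Gaussian measurement noise. For every stable loop with unit gain and no lag at zero frequency, and with information rate at most $\cC$, we prove
\begin{equation}\label{main}
\frac1{2\pi}\intR\log T_{yd}(\omega)\frac{d\omega}{\omega^2}\ \ge\ \sum_{z_i\in\UZ}\frac1{z_i}+\sum_{p\in\OP}\frac1p+\frac1{4\big(\cC-\sum_{p_i\in\UP}p_i\big)} .
\end{equation}
Here $T_{yd}$ is the complementary sensitivity-like function of \cite{WLH}, and $\OP$ is an explicit set of real unstable poles. The right-hand side is the exact infimum whenever the plant has no zero at the origin. Finite capacity therefore costs as much as one more nonminimum phase zero, located at $4(\cC-\sum p_i)$. For stable plants we also find the infimum over each individual channel with output feedback, in terms of the age of the information it delivers. The lower bounds use no frequency inversion, and the signals inside the loop need be neither Gaussian nor stationary.

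Section~\ref{sec2} formulates the problem. Section~\ref{sec3} relates closed-loop spectra to information rates. Section~\ref{sec4} derives the exact limits, and Section~\ref{sec5} concludes. The proof of Lemma~\ref{lem1} is in the Appendix.

\textit{Notations}. The path of $v$ on $[0,t]$ is $v^t$, and $D=d/dt$. Expectation, differential entropy and mutual information are $\E$, $h$ and $I$, and logarithms are natural. The Laplace transform of $f$ is $\hat f$. Inside frequency integrals, functions of $s$ are evaluated at $j\omega$. The Hardy space of the right half-plane is $\cH^2$. For $s=\sigma+j\omega_0$ with $\sigma>0$, we write
\[
P_s[f]=\frac1\pi\intR\frac{\sigma f(\omega)}{\sigma^2+(\omega-\omega_0)^2}\,d\omega .
\]

\section{Preliminaries and Problem Formulation}\label{sec2}

For $t\ge0$, consider the loop
\begin{equation}\label{loop}
\dot x=Ax+Bu,\qquad y=Cx,\qquad e=d-y,\qquad u=\mathcal K(e,\theta).
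\end{equation}
The signals $u,y,d$ are scalar. The plant is a minimal realization of $G=b/a\ne0$, where $a$ is the characteristic polynomial of $A$. Its partial state $\xi$ is the linear function of $x$ for which $u=a(D)\xi$ and $y=b(D)\xi$. The lists $\UP$ and $\UZ$ contain the poles and zeros of $G$ in the open right half-plane, with multiplicity. We put
\[
\Lambda=\sum_{p_i\in\UP}p_i,\qquad B_z(s)=\prod_{z_i\in\UZ}\frac{z_i-s}{\bar z_i+s}.
\]
The feedback mapping $\mathcal K$ comprises the encoder, channel, decoder and controller, and $\theta$ collects their randomness. Let $w$ be a two-sided standard Brownian motion, and let $Z[g](t)=\int g(t-\tau)\,dw(\tau)$ for real $g\in L^2(\mathbb R)$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The measurement noise is $d=Z[g_W]$, where $g_W$ is the impulse response of a strictly proper real rational $W\neq0$ whose poles and zeros lie in the open left half-plane.
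\item[(A2)] The initial state $x_0$ has finite variance and a density with finite differential entropy. The variables $x_0$, $w$, $\theta$ are independent.
\item[(A3)] The mapping $\mathcal K$ is causal and the loop is well posed. That is, $u^t$ is a measurable function of $\theta$ and $e_0^t$, where $e_0(t)=d(t)-C\mathrm e^{At}x_0$ is the open-loop error.
\end{itemize}

\begin{definition}[\textbf{Stability}]
A signal $v$ has finite power if $\int_0^t\E|v|^2d\tau=O(t)$ and $\E|v(t)|^2=o(t)$. The loop is stable if $x$ and $u$ have finite power.
\end{definition}

This is weaker than mean-square boundedness of $x$ and $u$. To include sampled and other time-varying loops, we define spectra by time averages.

\begin{definition}[\textbf{Spectra}]
Given $t_k\to\infty$, write $\Eb[v]=\lim_k t_k^{-1}\int_0^{t_k}\E[v(t)]\,dt$. We call $(t_k)$ a horizon sequence of a stable loop if, for $v=(d,x)$, the limit
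\[
\Eb\big[v(\cdot+\tau)v(\cdot)^{\mathrm T}\big]=\frac1{2\pi}\intR \mathrm e^{j\omega\tau}d\mu_v(\omega)
\]
exists for all $\tau$. The densities of the absolutely continuous parts of the spectral measures are denoted by $\phi_y$, $\phi_{yd}$, and so on.
\end{definition}

Since $\dot x$ has finite power, the finite-horizon averages are locally equicontinuous in $\tau$. Hence every sequence tending to infinity contains a horizon sequence. The limit is continuous and positive definite, so $\mu_v$ exists. For asymptotically stationary zero-mean signals, these are the usual power spectral densities. We have $\phi_d=|W|^2$, and we define
\begin{equation}\label{SF}
T_{yd}=\sqrt{\frac{\phi_y}{\phi_d}},\qquad T_{ed}=\sqrt{\frac{\phi_e}{\phi_d}},\qquad T=\frac{\phi_{yd}}{\phi_d},\qquad \gamma=\frac{|T|}{T_{yd}}\in[0,1],
\end{equation}
with $0/0=0$. The first two are the complementary sensitivity-like and sensitivity-like functions. We call $T$ the coherent response and $\gamma$ the coherence. The following lemma shows that $T$ obeys the classical interpolation constraints, whatever $\mathcal K$ is.

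\begin{lemma}\label{lem1}
Fix a stable loop and a horizon sequence.
\begin{itemize}
\item[(i)] There is $H\in\cH^2$, real on $(0,\infty)$, with the following property. Let $c$ be a real polynomial and $f\in C_c^\infty(0,\infty)$ a real function. Let either $m=c(D)\xi$ and $F=c$ with $\deg c<\deg a$, or $m=f*c(D)\xi$ and $F=\hat fc$ with $\deg c\le\deg a$. Then $FH\in\cH^2$ and
\begin{equation}\label{rule}
d\mu_m=|F|^2d\mu_\xi,\qquad \Eb\big[m\,Z[g]\big]=\frac1{2\pi}\intR FH\,\overline{\hat g}\,d\omega\quad(g\in L^2).
\end{equation}
In particular, $T=bH/W$ is analytic in the right half-plane.
\item[(ii)] $T$ vanishes on $\UZ$ and $1-T$ vanishes on $\UP$, with multiplicities.
\item[(iii)] If $T\not\equiv0$, then $T=B_z\Gamma\Omega$ with $\Gamma,\Omega$ analytic and real on $(0,\infty)$. Here $\Omega>0$ on $(0,\infty)$ and $\log|\Omega(s)|=P_s[\log T_{yd}]$, while $|\Gamma|\le1$ and $|\Gamma(j\omega)|=\gamma(\omega)$ almost everywhere.
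\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Even for linear loops, the weighted integral is finite only if the gain at zero frequency has modulus one, and it depends on the velocity constant \cite{Middleton,WLHs}. For instance, the loop transfer function $k/s$ gives the value $-1/(2k)$. We use the corresponding normalization.

\begin{definition}[\textbf{Tracking Loop}]\label{def3}
A stable loop is tracking if, for each horizon sequence, $\omega^{-2}\log T_{yd}$ is integrable and $T(\sigma)=1-\ell\sigma+o(\sigma)$ as $\sigma\downarrow0$, for some real number $\ell$ called the lag. Its Bode-like integral is
\begin{equation}\label{J}
\cJ=\frac1{2\pi}\intR\log T_{yd}(\omega)\frac{d\omega}{\omega^2}+\frac\ell2 .
\end{equation}
If this value depends on the horizon sequence, the loop is assigned the supremum.
\end{definition}

For a linear loop, $\ell$ is the reciprocal of the velocity constant. When $\ell=0$, $\cJ$ is the integral studied in \cite{WLH}. By dominated convergence, $P_\sigma[\log T_{yd}]/(2\sigma)$ tends to the integral in \eqref{J} as $\sigma\downarrow0$. Also $\log B_z(\sigma)=-2\sigma\sum1/z_i+O(\sigma^2)$. Lemma~\ref{lem1}(iii) therefore gives, for each horizon sequence,
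\begin{equation}\label{key}
\cJ=\sum_{z_i\in\UZ}\frac1{z_i}+\lim_{\sigma\downarrow0}\frac{-\log\Gamma(\sigma)}{2\sigma}
=\sum_{z_i\in\UZ}\frac1{z_i}+\lim_{\sigma\downarrow0}\frac{1-\Gamma(\sigma)}{2\sigma}.
\end{equation}

\begin{definition}[\textbf{Information Rate}]
The information rate of the loop is $I_\infty=\limsup_{t\to\infty}t^{-1}I(x_0,d;u^t)$, where $d$ stands for the whole noise path.
\end{definition}

By data processing, $I_\infty$ is at most the information feedback capacity of the channel inside $\mathcal K$; compare \cite{WLH26}. The \emph{Gaussian channel of capacity $\cC$} is $dr=\varphi\,dt+dn$, where $n$ is a standard Brownian motion, the output $r$ is fed back to the encoder, and $\limsup t^{-1}\int_0^t\E\varphi^2d\tau\le2\cC$. Property~\ref{pDuncan} below shows that every loop closed over it has $I_\infty\le\cC$.

We shall use four known results.

\begin{property}[See \cite{Garnett}]\label{pSchur}
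Let $\Gamma\not\equiv0$ be analytic in the right half-plane and real on $(0,\infty)$, with $|\Gamma|\le1$. For any finite set of positive zeros $\zeta_k$ of $\Gamma$,
\[
\log|\Gamma(s)|\le P_s[\log|\Gamma|]+\sum_k\log\Big|\frac{\zeta_k-s}{\zeta_k+s}\Big| .
\]
Moreover, by the Herglotz representation of $\re(1-\Gamma)$, the ratio $(1-\Gamma(\sigma))/\sigma$ is nonincreasing in $\sigma>0$.
\end{property}

\begin{property}[Szeg\H o--Krein; see \cite{DM}]\label{pKrein}
Let $\mu$ be a finite measure whose absolutely continuous part has density $|\Phi|^2$, with $\Phi\in\cH^2$ outer, and let $\Psi\in\cH^2$. The function equal to $\Psi/\Phi$ on the absolutely continuous part and to $0$ on the singular part is an $L^2(\mu)$ limit of functions $\hat f$ with $f\in C_c^\infty(0,\infty)$.
\end{property}

\begin{property}[See \cite{Duncan,KZZ} and {\cite[Theorem 1]{FICJ}}]\label{pDuncan}
Let $dr=\varphi\,dt+dn$, where $\varphi$ is a square-integrable causal function of $r$ and of a message independent of $n$. The mutual information between the message and $r^t$ is $\frac12\int_0^t\E(\varphi(\tau)-\E[\varphi(\tau)|r^\tau])^2d\tau$. If $\varphi$ is the response, to independent unit white noise, of a strictly proper rational $X$ with no poles in the open right half-plane, the integrand converges to $\frac1{2\pi}\intR\log(1+|X|^2)d\omega$.
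\end{property}

\begin{property}[See \cite{YBL} and {\cite[Section 2.3]{Vid}}]\label{pUnit}
Prescribe nonzero values and finitely many derivatives, symmetrically under conjugation, at finitely many points of the closed right half-plane. If the values at the real points have a common sign, the data are interpolated by a real rational $U$ such that $U$ and $1/U$ are proper and stable.
\end{property}

\section{Information-Theoretic Representations of Closed-Loop Spectra}\label{sec3}

Lemma~\ref{lem1} constrains the coherent response and makes no reference to the channel. The information rate constrains the coherence.

\begin{theorem}\label{thm1}
For every stable loop and every horizon sequence,
\begin{equation}\label{rate}
\Lambda-\frac1{4\pi}\intR\log\big(1-\gamma^2(\omega)\big)\,d\omega\le I_\infty .
\end{equation}
\end{theorem}

\begin{proof}
Independence of $x_0$ and $d$ gives $I(x_0,d;u^t)\ge I(x_0;u^t)+I(d;u^t)$. We bound the two terms separately, as in \cite{MD,LH}.

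Let $x_+$ be the component of $x$ in the unstable invariant subspace, on which $A$ acts as $A_+$. If this subspace is nontrivial, then
\begin{align*}
I(x_0;u^t)&\ge h(x_+(0))-h(x_+(0)\,|\,u^t)\\
&\overset{(a)}{=}h(x_+(0))+\Lambda t-h(x_+(t)\,|\,u^t)\ \overset{(b)}{\ge}\ \Lambda t-O(\log t).
\end{align*}
Step (a) holds because $x_+(t)-\mathrm e^{A_+t}x_+(0)$ is a function of $u^t$. Step (b) uses (A2), stability, and the Gaussian bound on entropy.

For the second term we may assume $T\not\equiv0$. Then $\phi_\xi>0$ almost everywhere. Choose $f\in C_c^\infty(0,1)$ such that $\hat f$ has no imaginary zeros; multiplying any nonzero $f$ by a generic real exponential achieves this. Put $m=f*u$ and $F=\hat fa$. For $t=t_k$ and $\omega_i=2\pi i/t$, $i\in\mathbb Z$, define
\[
w_i=t^{-1/2}\int_0^t\mathrm e^{-j\omega_i\tau}dw(\tau),\qquad m_i=t^{-1/2}\int_0^t\mathrm e^{-j\omega_i\tau}m(\tau)\,d\tau .
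\]
The variables $w_i$, $i\ge1$, are independent standard circular complex Gaussians. By (A1) they are functions of $d$, and each $m_i$ is a function of $u^t$. For every finite set of indices $i\ge1$ and all complex numbers $\alpha_i$, independence and the Gaussian bound on entropy give
\begin{equation}\label{coef}
I(d;u^t)\ge\sum_iI(w_i;u^t)\ge-\sum_i\log\E|w_i-\alpha_im_i|^2 .
\end{equation}

We next find the limits of the second moments. Let $Z^\circ$ be the circular convolution of $f$ with $dw$ on $[0,t]$. It equals $Z[f]$ on $[1,t]$, and its Fourier coefficients are $\hat f(j\omega_i)w_i$. Consider the matrix measure that puts at each $\omega_i$ the second-moment matrix of $(m_i,\hat f(j\omega_i)w_i)$, multiplied by $2\pi/t$. By Parseval's identity, its inverse Fourier transform is the time-averaged circular correlation of $(m,Z^\circ)$. For signals of finite power the edge terms vanish in the limit, so this correlation converges pointwise to the averaged correlation of $(m,Z[f])$. By L\'evy's continuity theorem and polarization, the measures converge weakly to the spectral measure of that pair, which is given by \eqref{rule}.

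Let $J\subset(0,\infty)$ be a bounded interval whose endpoints are not atoms of $\mu_m$. It contains $t|J|/(2\pi)+O(1)$ of the $\omega_i$. Since $\hat f$ is continuous and nonzero, the means of $\E|m_i|^2$ and $\E[m_i\bar w_i]$ over these indices converge to $\mu_m(J)/|J|$ and $|J|^{-1}\int_JFH\,d\omega$. Take finitely many disjoint intervals of this kind, and use in \eqref{coef} the best constant $\alpha_i$ on each. Jensen's inequality yields
\[
\liminf_k\frac{I(d;u^{t_k})}{t_k}\ge-\frac1{2\pi}\sum_J|J|\log\Big(1-\frac{|\int_JFH\,d\omega|^2}{|J|\,\mu_m(J)}\Big).
\]
Let the intervals shrink and exhaust $(0,\infty)$. By Lebesgue's differentiation theorem, the fraction converges almost everywhere to $|H|^2/\phi_\xi=\gamma^2$. Fatou's lemma and the evenness of $\gamma$ give \eqref{rate}.
\end{proof}

The next theorem shows that \eqref{rate} is tight, and that for rational data the coherence can be chosen separately from the coherent response. The encoder transmits a filtering error, as is customary in Gaussian feedback communication \cite{Elia,LS}.

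\begin{primetheorem}{1$'$}\label{thm1p}
Let $K$ be a strictly proper real rational controller that internally stabilizes $G$. Let $X\ne0$ be strictly proper and real rational, with poles in the closed and zeros in the open left half-plane. Put $N=W/X$ and suppose that $KN$ is strictly proper. Then the loop can be closed over the Gaussian channel of capacity
\[
\cC=\Lambda+\frac1{4\pi}\intR\log(1+|X|^2)\,d\omega
\]
so that $\sup_t\E(|x|^2+u^2)<\infty$ and, for every horizon sequence,
\begin{equation}\label{ach}
T=\frac{GK}{1+GK},\qquad T_{yd}^2=|T|^2\big(1+|X|^{-2}\big).
\end{equation}
\end{primetheorem}

\begin{proof}
Define
\[
q=N^{-1}e,\qquad dY=q\,dt+dn,\qquad u=KN\,\dot Y .
\]
Proper filters start from the zero state, and the polynomial part of $N^{-1}$ acts by differentiation. Its degree is less than the relative degree of $W$, so the required derivatives of $e_0$ exist. With $q_0=N^{-1}e_0$, the loop equation is $q=q_0-GK\dot Y$, which is well posed.

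The filter $N$ is stable, and the initial values of the derivatives contribute only a decaying transient. Up to this transient, $u=K(e+N\dot n)$. This is the classical loop with additional sensor noise $N\dot n$. The transfer functions from $(\dot w,\dot n)$ to $(x,u)$ are stable and strictly proper, and the response to $x_0$ decays. This proves mean-square boundedness and \eqref{ach}.

It remains to convey $Y$ with the stated power. If $g_X$ is the impulse response of $X$, then
\begin{equation}\label{q0}
q_0(t)=\int_0^tg_X(t-\tau)\,dw(\tau)+\sum_i\eta_i\psi_i(t).
\end{equation}
The vector $\eta$ has finite variance and is independent of $n$ and of $w$ on $[0,\infty)$. The finitely many $\psi_i$ are real or imaginary parts of functions $t^{l_i}\mathrm e^{\lambda_it}$, and the $\lambda_i$ with positive real part form the list $\UP$.

Let $\tilde q_0$ be the Kalman--Bucy estimate of $q_0$ from $dY_0=q_0\,dt+dn$, and put $\tilde q=\tilde q_0-GK\dot Y$. The encoder sends $\varphi=q-\tilde q=q_0-\tilde q_0$. The channel output satisfies $dr=dY-\tilde q\,dt$ and is the innovation that drives the filter. Both ends can therefore compute $\tilde q$, $Y$ and $u$ causally from $r$.

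The power of $\varphi$ depends on $\eta$ only through its covariance, so in computing it we may take $\eta$ Gaussian. Then
\begin{align*}
\frac12\int_0^t\E\varphi^2d\tau&\overset{(a)}{=}I(\eta,w^t;Y_0^t)\overset{(b)}{\le}I(\eta;Y_0^t\,|\,w^t)+I(w^t;Y_0^t\,|\,\eta)\\
&\overset{(c)}{\le}\frac12\sum_i\log\Big(1+\kappa\int_0^t\psi_i^2d\tau\Big)+\frac t{4\pi}\intR\log(1+|X|^2)d\omega+o(t).
\end{align*}
Step (a) is Property~\ref{pDuncan}, and (b) uses the independence of $\eta$ and $w^t$. In (c), $\kappa$ bounds the covariance of $\eta$; the first term comes from Hadamard's determinant inequality and the second from Property~\ref{pDuncan}. The first term is at most $\Lambda t+O(\log t)$. The average power is thus at most $2\cC$.
\end{proof}

\begin{remark}
For jointly Gaussian stationary signals, the integral in \eqref{rate} is Pinsker's formula for the information rate \cite{Pinsker}. Its use as a lower bound when only the input is Gaussian is familiar in neural coding \cite{Spikes}. The proof above is included because our loops need not be stationary and their spectra may have singular parts.
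\end{remark}

\section{Exact Bounds of Performance Limitations}\label{sec4}

By \eqref{key}, a small Bode-like integral requires coherence close to one. By \eqref{rate}, such coherence consumes information. The following lemma resolves this trade-off.

\begin{lemma}\label{lem2}
Let $0\le\gamma\le1$ and $-\frac1{4\pi}\intR\log(1-\gamma^2)d\omega\le R$, where $0<R<\infty$. Then, for $\re s>0$,
\begin{equation}\label{alloc}
P_s[-\log\gamma]\ge\frac12\log\Big(1+\frac{\re s}R\Big).
\end{equation}
\end{lemma}

\begin{proof}
After a translation in $\omega$ we may take $s=\sigma>0$. Put $\rho=\sigma+2R$ and $k(\omega)=(\rho^2-\sigma^2)/(\sigma^2+\omega^2)$. The function $-k\log v-\log(1-v)$ is least at $v=k/(1+k)$. Hence
\[
-k\log\gamma^2-\log(1-\gamma^2)\ge k\log(1+1/k)+\log(1+k).
\]
Integrate, and use $\intR\log(1+k)d\omega=2\pi(\rho-\sigma)=4\pi R$. Since $k$ is a multiple of the Poisson kernel, we obtain
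\[
P_\sigma[-\log\gamma^2]\ge P_\sigma\Big[\log\frac{\rho^2+\omega^2}{\rho^2-\sigma^2}\Big]=\log\frac{\rho+\sigma}{\rho-\sigma}=\log\Big(1+\frac\sigma R\Big).\qedhere
\]
\end{proof}

Let $\pi_1<\dots<\pi_l$ be the distinct positive real poles of $G$, and put $\pi_0=0$. Let $\OP$ be the set of those $\pi_k$, $k\ge1$, for which $G$ has an odd number of zeros in $(\pi_{k-1},\pi_k)$, counted with multiplicity. This set is empty for stable plants and for minimum phase plants.

\begin{theorem}\label{thm2}
Every tracking loop with $I_\infty\le\cC<\infty$ satisfies $\cC>\Lambda$ and, for every horizon sequence,
\begin{equation}\label{cap}
\cJ\ge\sum_{z_i\in\UZ}\frac1{z_i}+\sum_{p\in\OP}\frac1p+\frac1{4(\cC-\Lambda)} .
\end{equation}
If $b(0)\ne0$ and $\cC>\Lambda$, the right-hand side is the infimum of $\cJ$ over these loops. It is approached by loops with $\ell=0$ over the Gaussian channel of capacity $\cC$, and it is attained by such a loop if $\OP$ is empty.
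\end{theorem}

\begin{proof}
Put $R=\cC-\Lambda$. A tracking loop has $T\not\equiv0$, so $\gamma>0$ almost everywhere, and Theorem~\ref{thm1} gives $R>0$.

We have $T(0+)=1$, and $T(\pi_k)=1$ for $k\ge1$ by Lemma~\ref{lem1}(ii). If $\pi_k\in\OP$, then $B_z$ has opposite signs at $\pi_{k-1}$ and $\pi_k$. Since $T=B_z\Gamma\Omega$ and $\Omega>0$, the function $\Gamma$ has a zero $\zeta_k\in(\pi_{k-1},\pi_k)$. For small $\sigma>0$,
\begin{align*}
-\log\Gamma(\sigma)&\overset{(a)}{\ge}\sum_k\log\frac{\zeta_k+\sigma}{\zeta_k-\sigma}+P_\sigma[-\log\gamma]
\overset{(b)}{\ge}\sum_k\log\frac{\zeta_k+\sigma}{\zeta_k-\sigma}+\frac12\log\Big(1+\frac\sigma R\Big).
\end{align*}
Step (a) is Property~\ref{pSchur}, and (b) combines Theorem~\ref{thm1} with Lemma~\ref{lem2}. Divide by $2\sigma$ and let $\sigma\downarrow0$. With \eqref{key} and $\zeta_k<\pi_k$, this proves \eqref{cap}.

Conversely, choose $\zeta_k\in(\pi_{k-1},\pi_k)$ for each $\pi_k\in\OP$, and let $c(s)=\prod_k(s-\zeta_k)$. The polynomial $bc$ is nonzero at the origin and at the poles of $G$, and has one sign at $\pi_0,\dots,\pi_l$. By Property~\ref{pUnit}, we can choose $U$, with $U$ and $1/U$ proper and stable, so that for
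\[
T=\frac{b\,c\,U}{(s+1)^{\deg a+\deg c+1}}
\]
the function $1-T$ vanishes at all closed right half-plane poles of $G$, with multiplicities, and at least twice at the origin. Then $T$, $T/G$ and $(1-T)G$ are stable and strictly proper. Hence $K=T/(G(1-T))$ is strictly proper and internally stabilizing.

Apply Theorem~\ref{thm1p} with $X=2R/s$. The filter $N=sW/(2R)$ is proper, and the capacity is $\Lambda+R=\cC$. The loop is tracking with $\ell=0$, because $T=1+O(s^2)$ and $T_{yd}^2$ is an even rational function equal to one at the origin. By \eqref{ach},
\[
\Gamma(s)=\frac{2R}{s+2R}\prod_k\frac{\zeta_k-s}{\zeta_k+s}.
\]
Thus \eqref{key} gives $\cJ=\sum1/z_i+\sum1/\zeta_k+1/(4R)$. Let $\zeta_k\uparrow\pi_k$.
\end{proof}

\begin{remark}
The last term of \eqref{cap} is what a delay of $1/(2(\cC-\Lambda))$ contributes to Middleton's integral. It does not depend on the noise spectrum, and it diverges at the stabilization threshold. Without any restriction on $I_\infty$, step (a) alone gives \eqref{cap} with this term removed. For tracking loops with $\ell\le0$, that is the bound of \cite{WLH}, strengthened by the sum over $\OP$ and free of assumptions on frequency-inverted signals.
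\end{remark}

A particular channel of capacity $\cC$ may perform worse than the Gaussian one, and a channel of infinite capacity, such as a sampler, may still have a cost. We therefore turn to individual channels.

A \emph{channel} is any causal random map from an input process to an output process $r$, driven by its own independent noise. It may carry constraints on the joint law of input and output, such as a limit on power or on the mean number of transmissions. The output is fed back to the encoder, and the two ends may share independent random variables. Let $\cG_t$ be the usual augmentation of the filtration generated by these variables and $r^t$. A loop is \emph{closed over the channel} if the encoder acts causally on $e$, the constraints hold, and $u$ is progressively measurable for $(\cG_t)$. A \emph{code} is a well-posed causal encoder that meets the constraints and acts instead on a standard Brownian motion $w(t)$, $t\ge0$.

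\begin{definition}[\textbf{Age}]
For a code, let $Z_\sigma(t)=\int_0^t\mathrm e^{-\sigma(t-\tau)}dw(\tau)$ and $\tilde Z_\sigma(t)=\E[Z_\sigma(t)|\cG_t]$. The age of the code is
\begin{equation}\label{age}
\sup_{\sigma>0}\ \limsup_{t\to\infty}\frac1t\int_0^t\E\big(Z_\sigma-\tilde Z_\sigma\big)^2d\tau .
\end{equation}
The age $\cA$ of the channel is the infimum of \eqref{age} over all codes.
\end{definition}

The number $\cA$ has the dimension of time and depends on neither $G$ nor $W$. Corollary~\ref{cor3} will justify its name.

\begin{primetheorem}{2$'$}\label{thm2p}
Every tracking loop closed over a channel of age $\cA$ satisfies
\begin{equation}\label{agebound}
\cJ\ge\sum_{z_i\in\UZ}\frac1{z_i}+\frac\cA2 .
\end{equation}
If $A$ is Hurwitz, $b(0)\ne0$ and $\cA<\infty$, the right-hand side is the infimum of $\cJ$ over these loops.
\end{primetheorem}

\begin{proof}
\emph{Lower bound.} Treat $x_0$ and the restriction of $w$ to negative times as shared random variables. An encoder that sees $w^t$ and $r^t$ can then simulate the loop. This defines a code for which $x(t)$ is $\cG_t$-measurable. Fix $\sigma>0$, and choose a horizon sequence along which the upper limit in \eqref{age} is attained.

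The function $c=b/B_z$ is a real polynomial with $\deg c=\deg b$, and $|c|=|b|$ on the imaginary axis. Thus $m=c(D)\xi$ is known to the receiver, and $\mu_m=\mu_y$. Moreover $cH=\Gamma\Phi$, where $\Phi=\Omega W$ is outer and $|\Phi|^2=\phi_y$. The process $Z_\sigma$ differs by a decaying transient from $Z[g]$ with $\hat g=1/(s+\sigma)$. For real $f\in C_c^\infty(0,\infty)$, \eqref{rule} therefore gives
\[
\Eb(Z_\sigma-f*m)^2=\frac1{2\sigma}-\frac1\pi\intR\frac{\hat f\,\Phi\,\Gamma}{\sigma-j\omega}\,d\omega+\frac1{2\pi}\intR|\hat f|^2d\mu_y .
\]
Apply Property~\ref{pKrein} with $\Psi=\Gamma(\sigma)/(s+\sigma)$; real $f$ suffice by conjugate symmetry. By Cauchy's formula, the right-hand side converges to
\[
\frac{1-\Gamma(\sigma)^2}{2\sigma}\le\frac{1-\Gamma(\sigma)}\sigma\le2\Big(\cJ-\sum_{z_i\in\UZ}\frac1{z_i}\Big).
\]
The last inequality uses the monotonicity in Property~\ref{pSchur} and \eqref{key}. The conditional mean $\tilde Z_\sigma$ does at least as well as $f*m$. Since $\sigma$ was arbitrary, \eqref{agebound} follows.

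\emph{Upper bound.} Take a code of age $\alpha<\infty$. We construct in three steps a tracking loop with $\cJ\le\sum1/z_i+\alpha/2$.

\emph{Step 1: the encoder.} The encoder knows $u$ through the channel feedback, and hence knows $e_0$. It applies $1/(sW)$ to $e_0$, as in \eqref{q0}, and subtracts the initial value. Since $A$ is Hurwitz, the result is $w'(t)=w(t)+\int_0^t\lambda\,d\tau$, where $\lambda$ is independent of $w$ on $[0,\infty)$ and $\E\lambda(t)^2$ decays exponentially. The innovation process
\[
\nu(t)=w'(t)-\int_0^t\E\big[\lambda(\tau)\,\big|\,(w')^\tau\big]d\tau
\]
is a standard Brownian motion \cite{LS}, and it is a function of $(x_0,w)$ only. The encoder applies the code to $\nu$, so the channel constraints hold. From now on $Z_\sigma$ is built from $\nu$. It differs from the process built from $w$ by a term that tends to zero in mean square.

\emph{Step 2: a martingale at the receiver.} By causality, $\mathrm e^{\sigma t}\tilde Z_\sigma(t)$ is a $(\cG_t)$-martingale. So is $M_\sigma=\tilde Z_\sigma+\sigma\int_0^\cdot\tilde Z_\sigma d\tau$, and $\tilde Z_\sigma(t)=\int_0^t\mathrm e^{-\sigma(t-\tau)}dM_\sigma(\tau)$. The martingale isometry gives
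\[
\E[M_\sigma M_\rho](t)=\E[\tilde Z_\sigma\tilde Z_\rho](t)+(\sigma+\rho)\int_0^t\E[\tilde Z_\sigma\tilde Z_\rho]\,d\tau .
\]
Orthogonality gives $\E[\tilde Z_\sigma\tilde Z_\rho]=\E[Z_\sigma Z_\rho]-\E[(Z_\sigma-\tilde Z_\sigma)(Z_\rho-\tilde Z_\rho)]$, and $\E[Z_\sigma Z_\rho]\to1/(\sigma+\rho)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cross}
\limsup_{t\to\infty}\big|t^{-1}\E[M_\sigma M_\rho](t)-1\big|\le(\sigma+\rho)\alpha .
\end{equation}
For the seminorm $\|M\|^2=\limsup t^{-1}\E M(t)^2$, it follows that $\|M_\sigma-M_\rho\|^2\le4(\sigma+\rho)\alpha$.

Put $V_i=M_{2^{-i}}-M_{2^{1-i}}$ for $i\ge1$. Choose $s_i\uparrow\infty$ such that $\E V_i(t)^2\le(12\alpha+1)2^{-i}t$ for $t\ge s_i$, and define
\[
M(t)=M_1(t)+\sum_{i\ge1}\big(V_i(t)-V_i(\min\{t,s_i\})\big).
\]
The sum is locally finite, so $M$ is a square-integrable martingale. Its $i$th term has second moment at most $(12\alpha+1)2^{-i}t$ for all $t$. Hence $\|M-M_{2^{-i}}\|\to0$, and \eqref{cross} yields
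\begin{equation}\label{M}
\E M(t)^2=t+o(t),\qquad \limsup_{t\to\infty}\big|t^{-1}\E[MM_\sigma](t)-1\big|\le\sigma\alpha .
\end{equation}

\emph{Step 3: the controller.} Let $u(t)=G(0)^{-1}\int_0^tg_W(t-\tau)\,dM(\tau)$. By \eqref{M}, $\E(M(t)-M(t-\tau))^2=o(t)$ for each fixed $\tau$. The kernels from $dM$ to $u$ and $x$ decay exponentially, so the loop is stable.

Let $f_1,f_2$ be bounded, exponentially decaying kernels. Let $M'$ be $M$ or $M_\sigma$, and put $\kappa(t)=\E[MM'](t)$. Then $\kappa(t)=O(t)$ and $\kappa(t)-\kappa(t-\tau)=o(t)$ for fixed $\tau$. The isometry and dominated convergence give
\begin{align}
\int_0^t\E\big[(f_1*dM)(f_2*dM')\big]d\tau&=\int_0^tf_1(\tau)f_2(\tau)\kappa(t-\tau)\,d\tau\nonumber\\
&=\kappa(t)\int_0^\infty f_1f_2\,d\tau+o(t).\label{iso}
\end{align}
Up to a decaying transient, $y=f_1*dM$ with $\hat f_1=GW/G(0)$. Fix any horizon sequence.

First take $M'=M$ and $f_2=f_1(\cdot+\tau_0)$ with $\tau_0\ge0$. Then \eqref{iso} gives $\phi_y=|\hat f_1|^2$. Thus $T_{yd}=|G/G(0)|$ and $B_z\Omega=G/G(0)$. Next take $M'=M_\sigma$ and $f_2(\tau)=\mathrm e^{-\sigma\tau}$, with $\sigma$ so small that $G(\sigma)\ne0$ and $\sigma\alpha<1$. Since $f_1*dM$ is adapted to $(\cG_t)$,
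\[
T(\sigma)W(\sigma)=\Eb[yZ_\sigma]=\Eb[y\tilde Z_\sigma]=\frac{G(\sigma)W(\sigma)}{G(0)}\lim_k\frac{\E[MM_\sigma](t_k)}{t_k}.
\]
By \eqref{M}, $T\not\equiv0$ and $\Gamma(\sigma)\ge1-\sigma\alpha$. By Property~\ref{pSchur}, $(1-\Gamma(\sigma))/\sigma$ has a limit in $[0,\alpha]$ as $\sigma\downarrow0$. Therefore $T=\Gamma G/G(0)$ has the expansion required in Definition~\ref{def3}. The function $\omega^{-2}\log|G/G(0)|$ is integrable, so the loop is tracking. Finally, \eqref{key} gives $\cJ\le\sum1/z_i+\alpha/2$, and $\alpha$ can be taken arbitrarily close to $\cA$.
\end{proof}

Consider now a network that carries real-valued packets, with generation and delivery times independent of the signals. Its age of information $\Delta(t)$ is $t$ minus the generation time of the newest delivered packet, with $\Delta(t)=t$ before the first delivery.

\begin{corollary}\label{cor3}
Let $A$ be Hurwitz and $b(0)\ne0$. Suppose that the family $\{\Delta(t)\}$ is uniformly integrable and that $\bar\Delta=\lim t^{-1}\int_0^t\E\Delta\,d\tau$ exists. Then, over all tracking loops closed over the network,
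\[
\inf\cJ=\sum_{z_i\in\UZ}\frac1{z_i}+\frac{\bar\Delta}2 .
\]
\end{corollary}

\begin{proof}
We show that $\cA=\bar\Delta$. Given the packet times, the increments of $w$ after $t-\Delta(t)$ are independent of its earlier values and of the delivered packets. Every code therefore has estimation error at least $\E[1-\mathrm e^{-2\sigma\Delta(t)}]/(2\sigma)$. As $\sigma\downarrow0$, this tends to $\E\Delta(t)$ uniformly in $t$, so $\cA\ge\bar\Delta$.

Conversely, $Z_\sigma$ is obtained from $w$ by the causal filter $s/(s+\sigma)$, whose gain is at most one. Applying this filter to any estimate of $w$ shows that the age of a code is at most its average mean-square error in tracking $w$. Sending samples of $w$ and holding the newest one gives the error $\bar\Delta$, as observed in \cite{SPU}.
\end{proof}

\begin{remark}
For a stable plant, periodic sampling with period $\delta$ and transmission delay $\tau$ thus costs exactly $\tau/2+\delta/4$. Level-triggered sampling with mean interval $\delta$ and no delay tracks $w$ with error $\delta/6$ \cite{AB}. By the last proof and Theorem~\ref{thm2p}, a link that allows such sampling costs at most $\delta/12$, one third of the periodic value.
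\end{remark}

The last result concerns the Poisson integral at an unstable pole and the unweighted sensitivity integral. It does not require the loop to be tracking.

\begin{corollary}\label{cor4}
Let $p\in\UP$. Every stable loop with $I_\infty\le\cC<\infty$ has $R=\cC-\Lambda>0$ and, for every horizon sequence,
\begin{align}
P_p[\log T_{yd}]&\ge\frac12\log\frac{1+\re p/R}{|B_z(p)|^2},\label{poisson}\\
\frac1{2\pi}\intR\log T_{ed}(\omega)\,d\omega&\ge\frac{\re p}4\log\frac{1+\re p/R}{|B_z(p)|^2}-R.\label{sens}
\end{align}
If $p$ is simple and is the only pole of $G$ in the closed right half-plane, then \eqref{poisson} is attained for every $R>0$, and the infimum of the integral in \eqref{sens} is $(1+o(1))\frac p4\log\frac1R$ as $R\downarrow0$.
\end{corollary}

\begin{proof}
Since $T(p)=1$, Theorem~\ref{thm1} gives $R>0$, and Lemma~\ref{lem1}(iii) gives $P_p[\log T_{yd}]=-\log|B_z(p)\Gamma(p)|$. Property~\ref{pSchur} and Lemma~\ref{lem2} now yield \eqref{poisson}. Next,
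\begin{align*}
T_{ed}^2=1-2\re T+T_{yd}^2&\ge1-2\gamma T_{yd}+T_{yd}^2\\
&=(1-\gamma^2)+(T_{yd}-\gamma)^2=(1-\gamma^2)T_{yd}^2+(1-\gamma T_{yd})^2 .
\end{align*}
Hence $\log T_{ed}\ge\frac12\log(1-\gamma^2)+\max\{0,\log T_{yd}\}$. Integrate this inequality. Theorem~\ref{thm1} bounds the first term, and \eqref{poisson} bounds the second because the Poisson kernel is at most $1/(\pi\re p)$. The result is \eqref{sens}.

For sharpness, take $X=\varepsilon/(s+p)$ with $\varepsilon^2=4R(p+R)$ in Theorem~\ref{thm1p}; the capacity is then $p+R$. Let $T_0$ be the multiple of $b/(s+1)^{\deg a+2}$ with $T_0(p)=1$. As in the proof of Theorem~\ref{thm2}, $T_0$ comes from an admissible controller. For this loop $\Gamma=\pm\varepsilon/(s+p+2R)$, which gives equality in \eqref{poisson}.

Now fix $\delta>0$ and let $\varepsilon<1$. Put $U=(s+2\delta)/(s+\delta)$ and $k=\lceil\log(1/\varepsilon)/\log U(p)\rceil$. The function $T=T_0\,(U/U(p))^k$ is also admissible. Since $U(p)^{-k}\le\varepsilon$ and $|U|\ge1$, \eqref{ach} gives
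\[
T_{ed}\le1+T_{yd}\le|U|^k\Big(1+|T_0|\sqrt{\omega^2+p^2+1}\Big).
\]
The logarithm of the last factor is integrable and independent of $R$. Also $\frac1{2\pi}\intR\log|U|d\omega=\delta/2$. The integral in \eqref{sens} is thus at most
\[
\frac{k\delta}2+O(1)=\frac{\delta}{4\log U(p)}\log\frac1R+O(1).
\]
Since $\delta/\log U(p)\to p$ as $\delta\downarrow0$, this matches \eqref{sens}.
\end{proof}

We close this section by placing these bounds among earlier ones. The surplus $\cC-\Lambda$ already governs the attenuation bound of \cite{MD}. Lemma~\ref{lem2} is akin to the fire-quenching allocation that minimizes blurredness over parallel Gaussian channels \cite{FIC}, although here the resource is information and the frequencies are weighted. The lower bound $\Lambda$ in \cite{LH,WLH} does not vary with the capacity, whereas \eqref{sens} diverges at the stabilization threshold. The identification of Middleton's integral with a quadratic cost goes back to the cheap control result of \cite{SBKM}, and Theorem~\ref{thm2p} may be viewed as its counterpart for channels. For the Gaussian channel, Theorems~\ref{thm2} and~\ref{thm2p} together give $\cA=1/(2\cC)$. This agrees with the known causal distortion-rate function of Brownian motion; see \cite{NXKD}.

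\section{Conclusion}\label{sec5}

For a single-input single-output linear plant with no zero at the origin and Gaussian measurement noise, we found the infimum of the weighted complementary sensitivity Bode-like integral over all tracking loops with a given bound on the information rate. The rate constraint adds exactly $1/(4(\cC-\sum p_i))$. For stable plants, an arbitrary channel with output feedback adds exactly half its age. All our constructions use feedback of the channel output. The exact value without that feedback is not determined here, nor is the value for an unstable plant and a general channel. In both cases \eqref{cap} and \eqref{agebound} remain lower bounds.

\section*{Appendix}
\noindent\textbf{\textit{Proof of Lemma~\ref{lem1}}}

\medskip
(i) We project onto the linear functionals of the noise, in the spirit of Bussgang \cite{Bussgang}. If $\deg c<\deg a$, then $c(D)\xi$ is a linear function of $x$. If $\deg c\le\deg a$, integration by parts gives, for large $t$,
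\begin{equation}\label{parts}
f*c(D)\xi=(c(D)f)*\xi .
\end{equation}
In both cases $m$ has finite power, and the correlations of $(m,d)$ converge along the horizon sequence.

The functionals $g\mapsto t_k^{-1}\int_0^{t_k}\E[mZ[g]]dt$ are uniformly bounded on $L^2(\mathbb R)$. They converge on the translates of $g_W$, which span a dense subspace because $W(j\omega)\ne0$. Hence they converge for all $g$, to $\int h_mg$ for some real $h_m\in L^2$. If $g$ is supported on the negative half-line, then $Z[g](t)$ is independent of $m(t)$ by (A2) and (A3). Thus $h_m$ vanishes there, and $\hat h_m\in\cH^2$.

Time averages of products of finite-power signals are invariant under shifts. By Fubini's theorem, convolving $m$ with $f$ therefore multiplies $\hat h_m$ by $\hat f$ and $\mu_m$ by $|\hat f|^2$. Put $H=\hat h_\xi$ and apply this rule to both sides of \eqref{parts}. This gives $\hat h_m=FH$ and \eqref{rule}. Taking $m=y$ and translates of $g_W$ gives $\phi_{yd}=bH\overline W$, so $T=bH/W$.

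\medskip
(ii) The assertion about $\UZ$ follows from $T=bH/W$. For $\UP$, fix a real vector $v$ in the unstable invariant subspace of $A$. Let $\chi(\tau)=C\mathrm e^{-A_+\tau}W(A_+)^{-1}v$ for $\tau\ge0$, and $\chi(\tau)=0$ otherwise. For fixed $t$ and $\varepsilon>0$, make the substitutions
\[
dw(\tau)\mapsto dw(\tau)+\varepsilon\chi(t-\tau)\,d\tau,\qquad x_0\mapsto x_0+\varepsilon\mathrm e^{-A_+t}v .
\]
For $0\le\tau\le t$, both $d(\tau)$ and $C\mathrm e^{A\tau}x_0$ increase by $\varepsilon C\mathrm e^{-A_+(t-\tau)}v$. So $e_0^t$ is unchanged. By (A3), $u^t$ is unchanged too, and $y(t)$ increases by $\varepsilon Cv$.

By the Cameron--Martin theorem, the first substitution multiplies the law of $w$ by
\[
L(t)=\exp\big(\varepsilon Z[\chi](t)-\tfrac12\varepsilon^2\|\chi\|_2^2\big).
\]
The second translates the density of $x_0$ by a vector tending to zero, and so changes it by an amount $\delta_t\to0$ in $L^1$. If $\psi$ denotes truncation to $[-Q,Q]$, then
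\[
\big|\E\,\psi(y(t)+\varepsilon Cv)-\E[L(t)\psi(y(t))]\big|\le Q\,\delta_t .
\]
We have $|y-\psi(y)|\le Q^{-1/2}|y|^{3/2}$ and $\E[L|y|^{3/2}]\le(\E L^4)^{1/4}(\E y^2)^{3/4}$. The time-averaged error caused by truncation is therefore $O(Q^{-1/2})$. Average over time and then let $Q\to\infty$, to obtain $\Eb[(L-1)y]=\varepsilon Cv$.

As $\varepsilon\downarrow0$, $(L(t)-1)/\varepsilon\to Z[\chi](t)$ in mean square, uniformly in $t$. Since $\hat h_y=TW$,
\[
Cv=\Eb\big[yZ[\chi]\big]=\int_0^\infty h_y\chi\,d\tau=C\,T(A_+)v .
\]
Replacing $v$ by $A_+^iv$ and using observability gives $T(A_+)=I$. In a minimal scalar realization, the minimal and characteristic polynomials of $A_+$ coincide. Hence $1-T$ vanishes on $\UP$ with multiplicities.

\medskip
(iii) The density $\phi_y$ is even and integrable, and $\phi_y\ge|bH|^2$ with $0\ne bH\in\cH^2$. So there is an outer $\Phi\in\cH^2$, real on $(0,\infty)$, with $|\Phi|^2=\phi_y$. Choose its sign so that $\Omega=\Phi/W$ is positive there. Since $W$ is outer, $\log|\Omega(s)|=P_s[\log T_{yd}]$. The function $\Gamma=(bH/B_z)/\Phi$ is a quotient of an $\cH^2$ function by an outer function, and its boundary modulus is $\gamma\le1$. Smirnov's maximum principle \cite{Garnett} gives $|\Gamma|\le1$. \hfill$\square$

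\end{document}
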